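\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\fR}{\mathfrak R}
\DeclareMathOperator{\spr}{sp}

\begin{document}

\title{\Large\bf Short Proofs of Minimax-Optimal Regret for Linearly Parameterized Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Wang and Zhou determined, up to iterated logarithms, the minimax regret of linear contextual bandits with dimension $d$, horizon $T$ and $n$ obliviously chosen actions per period. We give short, self-contained proofs of both sides of their result. (1) The upper bound $O(\sqrt{dT\log T\log n})$, now without iterated logarithms, follows by iterating one lemma about least squares on a deterministic design. (2) The lower bound $\Omega(\sqrt{dT\log n\log(T/d)})$, for $n\le 2^{d/2}$, follows by flipping one sign in an explicit family of instances. The original lower bound needs a correction at short horizons, where it is false for models in the unit ball. We prove it on its whole stated range for models whose norm has the same order as in the original construction, and in the unit ball for $T\ge d^{2+\epsilon}$. The exponent $2$ cannot be lowered.
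\end{abstract}

\section{Introduction}

In a linear contextual bandit, a learner repeatedly picks one of several feature vectors and observes a noisy linear function of its pick. The vectors on offer change over time. Li, Wang and Zhou \cite{LWZ} discovered that this has a price: the minimax regret contains a factor $\sqrt{\log T}$ that is absent from ordinary multi-armed bandits.

Their upper bound comes from a joint analysis of all layers of a SupLinUCB algorithm. Their lower bound is built in dimension two and then extended in three steps. We replace the first argument by an induction that handles one layer at a time, and the second by a single calculation. The only outside tools are linear algebra and the textbook facts in Appendix~\ref{app:tools}.

\subsection{Problem formulation and minimax regret}

Fix integers $T,d\ge1$ and $n\ge2$, all known to the learner. An \emph{instance} consists of
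\begin{itemize}
\item a model $\theta\in\mathbb R^d$ with $\|\theta\|_2\le1$;
\item nonempty action sets $\cA_1,\dots,\cA_T$, fixed in advance, each holding at most $n$ vectors of norm at most $1$;
\item independent noise variables $\eta_1,\dots,\eta_T$ with $\E e^{u\eta_t}\le e^{u^2/2}$ for all real $u$. Their laws may differ.
\end{itemize}
In period $t$ a \emph{policy} sees $\cA_t$, plays some $x_t\in\cA_t$ and observes $r_t=x_t^\top\theta+\eta_t$. Its choice is a function of $\cA_1,\dots,\cA_t$, the earlier rewards, and a random seed $\nu$ independent of the noise. The regret and the minimax regret are
\[
R^T=\sum_{t=1}^T\Big(\max_{x\in\cA_t}x^\top\theta-x_t^\top\theta\Big),
\qquad
\fR(T;n,d)=\inf_{\text{policies}}\ \sup_{\text{instances}}\E[R^T].
\]
This is the setting of \cite{LWZ}. We write $\fR_B(T;n,d)$ when the constraint on the model is $\|\theta\|_2\le B$, so that $\fR=\fR_1$.

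\paragraph{Notations.} We put $[m]=\{1,\dots,m\}$ and $u_+=\max\{u,0\}$, and $e_1,\dots,e_d$ is the standard basis. Constants hidden by $O$, $\Omega$ and $\Theta$ are universal, except that they may depend on $\epsilon$ when a hypothesis involves $\epsilon$.

\subsection{Related works}

Auer \cite{Auer} introduced the division of the data into layers, and Chu et al.\ \cite{Chu} combined it with ridge regression in SupLinUCB. Both obtain regret $O(\sqrt{dT\log^3(nT)})$. Li, Wang and Zhou improved this to $\sqrt{dT\log T\log n}\cdot\mathrm{poly}(\log\log(nT))$ \cite[Theorem 1]{LWZ}. Theirs is still the best bound for oblivious action sets in the recent comparison by Jin \cite{Jin}, who shows that adaptively chosen sets are strictly harder. A short proof of a Bayesian bound of this form is known for a Gaussian prior \cite{Neu}, but it gives no worst-case guarantee.

Several ingredients of our upper bound are known. The filter of Sec.~\ref{sec:filter} is essentially one layer of SupLinUCB. The size of a layer is bounded by the usual determinant argument (see \cite{APS}), and such bounds are summed geometrically in \cite{LWZ,Takemura}. Confidence levels that relax as the accuracy improves go back at least to \cite{AB,AO}, and were brought to contextual bandits in \cite{LWZ}. The schedule closest to ours is that of K.~Wang \cite{Wang}, who proves $O(d\sqrt T)$ regret for a \emph{fixed} action set and arrives at the same series $\sum_j(j+1)2^{-j}$. That proof uses optimal designs and phases that follow one another in time, which are not available when the sets change.

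For the lower bound we keep the central idea of \cite{LWZ}: draw the coordinates of the model from a Cantor set, and zoom in on them with the help of a known coordinate. Averaging over a hypercube of signs is Assouad's method \cite{Assouad}; see \cite[Chapter 24]{LS} for its use in linear bandits. Dimension-free bounds of order $T^{3/4}$, like Proposition~\ref{prop:free} below, and the sampling rule behind them come from \cite{AL,FR}.

\subsection{Our results}

\begin{theorem}[Upper bound]\label{thm:ub}
For all $T,d\ge1$ and $n\ge2$,
\[
\fR(T;n,d)\le112\sqrt{dT\,\ln(2n)\,\ln\Big(1+\frac{T}{d\ln(2n)}\Big)}.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lb}
For $2\le n\le2^{d/2}$, $T\ge d$ and $0<B\le\sqrt d$,
\[
\fR_B(T;n,d)\ge\frac1{80}\sqrt{dT\,\lfloor\log_2n\rfloor\,\ln\Big(1+\frac{TB^2}{d^2}\Big)}.
\]
\end{theorem}

Theorem~\ref{thm:ub} implies \cite[Theorem 1]{LWZ} and removes its iterated logarithms. The next statement puts Theorem~\ref{thm:lb} in the form of \cite[Theorem 2]{LWZ}.

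\begin{corollary}\label{cor:lb}
Let $\epsilon>0$, $2\le n\le2^{d/2}$ and $T\ge d$, and put
$L=\frac1{120}\sqrt{\frac{\epsilon}{1+\epsilon}\,dT\,(\log_2n)\ln(T/d)}$.
\begin{enumerate}
\item[(a)] If $T\ge d(\log_2n)^{1+\epsilon}$ and $B=\sqrt{d/\log_2n}$, then $\fR_B(T;n,d)\ge L$ and $\fR(T;n,d)\ge L/B$.
\item[(b)] If $T\ge d^{2+\epsilon}$, then $\fR(T;n,d)\ge L$.
\end{enumerate}
\end{corollary}

Hence $\fR(T;n,d)=\Theta(\sqrt{dT\log T\log n})$ whenever $2\le n\le2^{d/2}$ and $T\ge d^{2+\epsilon}$. For $n=2^{d/2}$ the two theorems give $\fR(T;n,d)=\Theta(d\sqrt{T\ln(1+T/d^2)})$ for every $T\ge d$.

The arXiv version of \cite{LWZ} asserts a bound of order $L$ under the horizon condition of (a) while assuming $\|\theta\|_2\le1$. With a constant that is uniform over this range, that assertion is false.

\begin{proposition}\label{prop:free}
For all $T,d\ge1$, we have $\fR(T;2,d)\le4T^{3/4}$.
\end{proposition}

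\begin{remark}\label{rem:range}\normalfont
For $n=2$ the condition in (a) reads $T\ge d$. At $T=2d$ the asserted bound is linear in $T$, which contradicts Proposition~\ref{prop:free} for large $d$. Even at $T=d^2$ the proposition gives $\fR\le4\sqrt{dT}=o(L)$, so the exponent $2$ in (b) is sharp. The discrepancy arises in the last step of the proof in \cite{LWZ}, which concatenates $d/\log_2n$ models of constant norm and so produces a model of norm $\Theta(\sqrt{d/\log n})$.

Part (a) is the statement which that construction supports. It also gives the unit-ball assertion as printed when $\log n=\Theta(d)$. Part (b) gives the unit-ball assertion for every $n$ and $d$ once $T$ is large. We do not determine the unit-ball rate when $T\le d^{2+o(1)}$ and $\log n=o(d)$.
\end{remark}

\begin{table}[t]
\centering
\caption{Bounds on $\fR(T;n,d)$ for $2\le n\le2^{d/2}$ and $T\ge d^{2+\epsilon}$. For shorter horizons see Remark~\ref{rem:range}.}
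\medskip
\begin{tabular}{c|c|c}
\hline
&Upper bound&Lower bound\\ \hline
\cite{Auer,Chu}&$O(\sqrt{dT}\log^{3/2}(nT))$&$\Omega(\sqrt{dT})$\\
\cite{LWZ}&$O(\sqrt{dT\log T\log n})\cdot\mathrm{poly}(\log\log(nT))$&$\Omega(\sqrt{dT\log T\log n})$\\
This paper&$O(\sqrt{dT\log T\log n})$&$\Omega(\sqrt{dT\log T\log n})$\\ \hline
\end{tabular}
\end{table}

\subsection{Techniques and insights}

For the upper bound, we regard a layer as a \emph{reduction of the bandit problem to itself}. The layer plays a deterministic set of periods and shrinks the action sets of the others. Once its own noise is fixed, the shrunken sets form an ordinary oblivious instance. We choose an induction hypothesis that holds on \emph{all} instances and charges a policy linearly for action sets whose rewards are too spread out. Estimation errors then pass through the induction as an additive term. This removes the need for a conditional independence lemma across layers, for success events and for action-dependent confidence levels. It also removes the concavity estimates and the split of the layers into three ranges in \cite{LWZ}.

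For the lower bound, we treat \emph{each ternary digit of each coordinate as a separate unknown sign}. There are about $d\log T$ signs, and the policy is tested on $\lfloor\log_2n\rfloor$ of them at a time, in blocks of equal length. One identity, Eq.~\eqref{eq:digit}, gives both the cost of a wrong sign and the information available about it. It replaces the extremal sequence for the elliptical potential and the tree of intervals in \cite{LWZ}, and it handles all $n$, $d$ and $T$ at once.

\section{Upper bounds}

Throughout this section let
\[
k=\ln(2n)\ge\ln4,\qquad D=d\ln\Big(1+\frac T{dk}\Big).
\]
The \emph{spread} of an action set is $\spr(\cA)=\max_{x,y\in\cA}(x-y)^\top\theta$. It bounds the regret of any choice from $\cA$, and it never exceeds $2$.

\begin{definition}
A policy is \emph{$(\Delta,C)$-good} if on every instance
\[
\E[R^T]\le C+\sum_{t=1}^T\big(\spr(\cA_t)-\Delta\big)_+.
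\]
\end{definition}

Every policy is $(\Delta,T\Delta)$-good. At the other extreme, a $(\Delta,C)$-good policy with $\Delta\ge2$ has worst-case expected regret at most $C$. It therefore suffices to show that $\Delta$ can be doubled cheaply.

\subsection{The filtering algorithm}\label{sec:filter}

Given a policy $\pi$, a real $\Delta>0$ and an integer $j\ge0$, put
\[
\beta=\sqrt{2k(j+1)},\qquad w=\frac{\Delta}{8\beta}.
\]
The policy $\mathrm{Filter}(\pi,\Delta,j)$ starts from $V=kI$ and $b=0$. In period $t$ it does one of two things.
\begin{description}
\item[Explore.] If $x^\top V^{-1}x>w^2$ for some $x\in\cA_t$, let $x_t$ be the lexicographically first such $x$ and play it. Add $x_tx_t^\top$ to $V$ and $r_tx_t$ to $b$. Give $\pi$ a dummy period, with action set $\cA'_t=\{0\}$ and reward $0$.
\item[Delegate.] Otherwise let $\hat\theta_t=V^{-1}b$ and offer $\pi$ the set
\[
\cA'_t=\Big\{x\in\cA_t:\ x^\top\hat\theta_t\ge\max_{y\in\cA_t}y^\top\hat\theta_t-\Delta/2\Big\}.
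\]
Play the action chosen by $\pi$ and hand it the reward. Leave $V$ and $b$ unchanged.
\end{description}

\subsection{Tight regret analysis}

\subsubsection{The cost of one doubling}

\begin{lemma}\label{lem:double}
If $\pi$ is $(\Delta,C)$-good, then $\mathrm{Filter}(\pi,\Delta,j)$ is $(2\Delta,C')$-good, where
\[
C'=C+\frac{512(j+1)Dk}{\Delta}+\frac{T\Delta}{4^{j+1}}.
\]
\end{lemma}

\begin{proof}
Fix an instance. Let $S$ be the set of exploring periods and $V_t$ the value of $V$ at the start of period $t$. The exploration rule never looks at a reward. Thus $S$, the actions $(x_s)_{s\in S}$ and all the matrices $V_t$ are deterministic.

\medskip\noindent\underline{Number of explorations.}
An exploration multiplies $\det V$ by $1+x_t^\top V_t^{-1}x_t>1+w^2$. The final matrix has trace at most $dk+T$, so the AM--GM inequality for its eigenvalues gives
\[
(1+w^2)^{|S|}\le\det(V_{T+1}/k)\le\big(1+T/(dk)\big)^d=e^D.
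\]
If $S$ is nonempty then $w^2<1$, because $V_t\succeq I$, and so $\ln(1+w^2)\ge w^2/2$. In all cases
\begin{equation}\label{eq:count}
|S|\le2D/w^2=256(j+1)Dk/\Delta^2.
\end{equation}

\noindent\underline{Estimation error.}
For $t\notin S$ and $x\in\cA_t$ we have
\[
x^\top(\hat\theta_t-\theta)=\xi_{t,x}-k\,x^\top V_t^{-1}\theta,
\qquad\text{where}\quad
\xi_{t,x}=\sum_{s\in S,\,s<t}(x^\top V_t^{-1}x_s)\,\eta_s.
\]
Since $x^\top V_t^{-1}x\le w^2$ and $\theta^\top V_t^{-1}\theta\le1/k$, Cauchy--Schwarz gives $|k\,x^\top V_t^{-1}\theta|\le w\sqrt k\le w\beta=\Delta/8$. Put $Z_t=2\max_{x\in\cA_t}(|\xi_{t,x}|-w\beta)_+$. Then $|x^\top(\hat\theta_t-\theta)|\le\Delta/4+Z_t/2$ on $\cA_t$, and therefore
\begin{equation}\label{eq:compare}
(x-y)^\top\theta\le(x-y)^\top\hat\theta_t+\Delta/2+Z_t\qquad\text{for all }x,y\in\cA_t.
\end{equation}
The coefficients in $\xi_{t,x}$ are deterministic, and their squares sum to $x^\top V_t^{-1}(V_t-kI)V_t^{-1}x\le w^2$. By independence, $\E e^{\pm\beta\xi_{t,x}/w}\le e^{\beta^2/2}$. Using $u_+\le e^u$ with $u=\pm\beta\xi_{t,x}/w-\beta^2$, we get
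\begin{equation}\label{eq:Z}
\E Z_t\le\frac{2w}\beta\sum_{x\in\cA_t}\sum_{\pm}\E e^{\pm\beta\xi_{t,x}/w-\beta^2}
\le\frac{\Delta}{4\beta^2}\,e^{k-\beta^2/2}
=\frac{\Delta}{4\beta^2}\,e^{-kj}\le\frac{\Delta}{8\cdot4^{j}}.
\end{equation}

\noindent\underline{The instance seen by $\pi$.}
For $t\notin S$ we claim that
\begin{equation}\label{eq:shrink}
\spr(\cA_t')\le\Delta+Z_t,\qquad\max_{x\in\cA_t}x^\top\theta-\max_{x\in\cA'_t}x^\top\theta\le Z_t.
\end{equation}
The first inequality is Eq.~\eqref{eq:compare} for $x,y\in\cA_t'$. For the second, let $y\in\cA'_t$ maximize $y^\top\hat\theta_t$. Every discarded $x$ has $(x-y)^\top\hat\theta_t<-\Delta/2$, so Eq.~\eqref{eq:compare} gives $(x-y)^\top\theta\le Z_t$.

Now condition on $\eta_S=(\eta_s)_{s\in S}$. This fixes all the sets $\cA'_t$ and all the $Z_t$. As $S$ is deterministic, it does not change the joint law of the other noise variables and the seed. So $\pi$ faces a legitimate instance, with model $\theta$, action sets $\cA'_t$, and zero noise in the dummy periods. By hypothesis and Eq.~\eqref{eq:shrink}, its regret $R'$ on that instance satisfies $\E[R'\mid\eta_S]\le C+\sum_{t\notin S}Z_t$.

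Again by Eq.~\eqref{eq:shrink}, $R^T\le\sum_{t\in S}\spr(\cA_t)+\sum_{t\notin S}Z_t+R'$. Hence
\[
\E[R^T]\le C+2\Delta|S|+2\sum_{t\notin S}\E Z_t+\sum_{t\in S}\big(\spr(\cA_t)-2\Delta\big)_+,
\]
and Eqs.~\eqref{eq:count} and \eqref{eq:Z} finish the proof.
\end{proof}

\subsubsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $\Delta_0=32\sqrt{Dk/T}$ and $\Delta_j=2^j\Delta_0$. Take any policy $\pi_0$, which is $(\Delta_0,T\Delta_0)$-good, and define $\pi_{j+1}=\mathrm{Filter}(\pi_j,\Delta_j,j)$. Let $M\ge0$ be the first index with $\Delta_M\ge2$. By Lemma~\ref{lem:double}, the expected regret of $\pi_M$ on any instance is at most
\[
T\Delta_0+\sum_{j\ge0}2^{-j}\Big(\frac{512(j+1)Dk}{\Delta_0}+\frac{T\Delta_0}4\Big)
=\frac32T\Delta_0+\frac{2048Dk}{\Delta_0}=112\sqrt{TDk}.\qedhere
\]
\end{proof}

\section{Lower bounds}

We prove Theorem~\ref{thm:lb} in Secs.~\ref{sec:construct} and \ref{sec:average}. Put $m=\lfloor\log_2n\rfloor$, $\rho=TB^2/d^2$ and $\ell=\frac14\ln(1+\rho)$. The construction has $g$ groups of $m$ coordinates, $J$ digits per coordinate, blocks of length $N$ and reward scale $\delta$, where
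\[
g=\Big\lfloor\frac{d-1}m\Big\rfloor,\qquad J=\lceil\ell\rceil,\qquad N=\Big\lfloor\frac T{gJ}\Big\rfloor,\qquad\delta=\frac15\sqrt{\frac{g\ell}T}.
\]
We have $1\le m\le d/2$ and $gm\ge d-m$. Also $\ell\le\rho/4\le T/(4d)$, so $J\le\max\{1,2\ell\}\le T/d$ and $N\ge1$. Consequently
\begin{equation}\label{eq:params}
d/2\le gm\le d-1,\qquad T/2\le gJN\le T,\qquad N\delta^2\le1/25.
\end{equation}

\subsection{Construction of adversarial problem instances}\label{sec:construct}

There is one instance for each array of signs $\sigma=(\sigma_{s,j})\in\{\pm1\}^{[gm]\times[J]}$. The noise is standard Gaussian.

\paragraph{Models.} Let
\[
\theta=\frac B2\,e_d+\frac B{\sqrt d}\sum_{s=1}^{gm}\Big(\sum_{j=1}^J\sigma_{s,j}3^{-j}\Big)e_s.
\]
Since $\sum_{j\ge1}3^{-j}=1/2$, we have $\|\theta\|_2\le B$.

\paragraph{Action sets.} For $s\in[gm]$ and $j\in[J]$ define
\[
v_{s,j}=\frac{3^j\delta}B\Big(\sqrt d\,e_s-2\sum_{i<j}\sigma_{s,i}3^{-i}\,e_d\Big).
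\]
This vector cancels the first $j-1$ digits of $\theta_s$ and magnifies the rest:
\begin{equation}\label{eq:digit}
v_{s,j}^\top\theta=\delta\Big(\sigma_{s,j}+\frac{\sigma_{s,j+1}}3+\dots+\frac{\sigma_{s,J}}{3^{J-j}}\Big).
\end{equation}
Split $[gm]$ into $g$ groups of size $m$. Split the first $gJN$ periods into blocks of $N$ consecutive periods, one for each pair $(G,j)$ of a group $G$ and a digit $j\in[J]$, in nondecreasing order of $j$. Throughout block $(G,j)$ the action set is
\[
\cA_t=\Big\{\sum_{s\in G}a_sv_{s,j}:\ a\in\{\pm1\}^G\Big\},
\]
which has $2^m\le n$ elements. In any remaining periods $\cA_t=\{0\}$. Every action $x$ satisfies
\[
\|x\|_2^2\le\frac{9^J\delta^2}{B^2}(md+m^2)\le\frac{9^{\ell+1}g\ell}{25\,TB^2}\cdot2md\le\frac{\ell\,9^\ell}\rho\le1,
\]
where the last step holds because $1+\rho=e^{4\ell}\ge9^\ell(1+\ell)\ge1+\ell\,9^\ell$.

\subsection{Average-case analysis}\label{sec:average}

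\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Fix a policy and a period $t$ in block $(G,j)$. For $s\in G$ let $a_s$ be the sign chosen in that period, that is, the sign of the $s$th coordinate of $x_t$. By Eq.~\eqref{eq:digit}, $\sigma_{s,j}\,v_{s,j}^\top\theta\ge\delta/2$. So the regret in period $t$ is at least $\delta$ times the number of $s\in G$ with $a_s\ne\sigma_{s,j}$.

Fix $s\in G$, and let $\sigma'$ be $\sigma$ with the sign $\sigma_{s,j}$ flipped. The action sets up to period $t$ involve only digits before the $j$th, so they are the same for $\sigma$ and $\sigma'$. By Eq.~\eqref{eq:digit}, the flip moves the mean reward of each action in block $(G,i)$, $i\le j$, by $2\delta3^{i-j}$. It has no effect on the blocks of other groups. The squares of these shifts, summed over the periods before $t$, total at most
\[
4N\delta^2\sum_{i\le j}9^{i-j}\le\frac92N\delta^2<\frac14.
\]
By Pinsker's inequality in the form of Lemma~\ref{lem:pinsker}, the probabilities of the event $a_s=\sigma_{s,j}$ under $\sigma$ and $\sigma'$ differ by at most $1/4$. Thus
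\[
\Pr\nolimits_\sigma[a_s\ne\sigma_{s,j}]+\Pr\nolimits_{\sigma'}[a_s\ne\sigma'_{s,j}]\ge3/4.
\]
The flip pairs up the sign arrays, so for uniformly random $\sigma$ the sign $a_s$ is wrong with probability at least $3/8$. Sum over $s$ and $t$ and use Eq.~\eqref{eq:params}. The expected regret, averaged over $\sigma$, is at least
\[
\frac38\,\delta m\cdot\frac T2=\frac3{80}\sqrt{gm\cdot m\ell T}\ge\frac3{80\sqrt8}\sqrt{dTm\ln(1+\rho)}.
\]
Since $3>\sqrt8$, the theorem follows.
\end{proof}

\subsection{Additional proofs}

\begin{proof}[Proof of Corollary~\ref{cor:lb}]
Take $B=\sqrt{d/\log_2n}$ in case (a) and $B=1$ in case (b). In both cases the hypothesis says that $d/B^2\le(T/d)^{1/(1+\epsilon)}$, and hence $TB^2/d^2\ge(T/d)^{\epsilon/(1+\epsilon)}$. Theorem~\ref{thm:lb} now gives $\fR_B\ge L$, because $\lfloor\log_2n\rfloor\ge\frac12\log_2n$ and $80\sqrt2<120$. For the second claim in (a), apply Theorem~\ref{thm:lb} with radius $1$. As $B\ge1$, concavity gives $\ln(1+T/d^2)\ge B^{-2}\ln(1+TB^2/d^2)$, and the same estimate applies.
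\end{proof}

The next proof is needed only for the correction in Remark~\ref{rem:range}. It follows the method of \cite{AL,FR}.

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Let $\alpha=T^{-1/2}$ and $\gamma=2T^{1/4}$. Maintain an estimate by $u_1=0$ and $u_{t+1}=u_t+\alpha(r_t-x_t^\top u_t)x_t$, and put $q_t=x_t^\top(\theta-u_t)$. The noise $\eta_t$ is independent of $(u_t,x_t)$, with mean $0$ and variance at most $1$. Expanding the square gives
\[
\E\|\theta-u_{t+1}\|_2^2\le\E\|\theta-u_t\|_2^2-(2\alpha-\alpha^2)\E q_t^2+\alpha^2.
\]
As $\alpha\le1$, summing yields $\sum_t\E q_t^2\le1/\alpha+\alpha T=2\sqrt T$.

In period $t$ write $\cA_t=\{x,y\}$, possibly with $x=y$, so that $a=(x-y)^\top u_t\ge0$. Play $y$ with probability $p=1/(2+\gamma a)\le1/2$, and $x$ otherwise. Let $h=|(x-y)^\top(\theta-u_t)|$, and let $Q_t$ be the conditional mean of $q_t^2$ given the past. Each action has probability at least $p$, so $Q_t\ge ph^2/2$. By AM--GM,
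\[
h\le\frac{\gamma ph^2}4+\frac1{\gamma p}\le\frac{\gamma Q_t}2+\frac2\gamma+a.
\]
The true gap $(x-y)^\top\theta$ lies in $[a-h,a+h]$. So the conditional expected regret in period $t$ is at most
\[
\max\{p(a+h),\,h-a\}\le2pa+(h-a)_+\le\frac4\gamma+\frac{\gamma Q_t}2.
\]
Summing over $t$ gives $\E[R^T]\le4T/\gamma+\gamma\sqrt T=4T^{3/4}$.
\end{proof}

\subsection{Lower bound for infinite action spaces}

The same instances recover the corollary of \cite{LWZ} on infinite action sets. For $d\ge2$ take $B=1$ and $m=\lfloor d/2\rfloor$, and let $a$ range over $[-1,1]^G$ in place of $\{\pm1\}^G$. In the leftover periods offer the unit ball. The norms of the actions and the shifts in mean reward obey the same upper bounds as before. A coefficient of the wrong sign, with $0$ counted as positive, costs at least $\delta/2$. So the proof in Sec.~\ref{sec:average} gives half of the same bound, which is $\Omega(d\sqrt{T\log T})$ for $T\ge d^{2+\epsilon}$.

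\appendix

\section{Probability tools}\label{app:tools}

We use three standard facts about the Kullback--Leibler divergence \cite[Chapter 14]{LS}. The divergence between two joint laws is the sum of the expected divergences between their successive conditional laws (the chain rule). The divergence between $\mathcal N(\mu,1)$ and $\mathcal N(\mu',1)$ is $(\mu-\mu')^2/2$. Finally, $|P(E)-P'(E)|\le\sqrt{\mathrm{KL}(P\|P')/2}$ for every event $E$ (Pinsker's inequality).

\begin{lemma}\label{lem:pinsker}
Consider two instances with standard Gaussian noise and the same action sets $\cA_1,\dots,\cA_t$. Suppose that for each $\tau<t$, the two mean rewards of any action in $\cA_\tau$ differ by at most $c_\tau$. Then, for any policy, the two probabilities of any event determined by $x_t$ differ by at most $\frac12(\sum_{\tau<t}c_\tau^2)^{1/2}$.
\end{lemma}

\begin{proof}
For $\tau\le t$, the action $x_\tau$ is the same function of $(\nu,r_1,\dots,r_{\tau-1})$ in both instances. By the chain rule, the divergence between the two laws of $(\nu,r_1,\dots,r_{t-1})$ is at most $\sum_{\tau<t}c_\tau^2/2$. Apply Pinsker's inequality.
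\end{proof}

\end{document}
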